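# Adaptive inference for large panels with an exogenous, weakly dependent regressor: when unknown error dependence costs nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the slope of a large panel regression can be estimated as precisely as if the joint law of the errors were known. The regressor is a linear process, independent of the errors, with covariance eigenvalues bounded away from zero and infinity. The error law belongs to a given class with bounded average variance.

Suppose first that the errors contain a Gaussian white noise component of any fixed size. Then the likelihood is locally asymptotically mixed normal, without any mixing or stationarity condition. Adaptation is possible if and only if forming mixtures of the class destroys only $o(nT)$ Fisher information. In that case it is achieved, with valid confidence intervals, by a procedure that has no bandwidth. For classes whose Fisher information is stable under small noise, and which are closed under dilution by white noise, adaptation is possible if and only if the class has a universal code with redundancy $o(nT)$.

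We apply this to nondegenerate linear errors with unit specific dynamics and an unknown smooth innovation density. As $n,T\to\infty$, adaptation is always possible if cross-sectional dependence decays in a known ordering of the units. It is possible exactly when $T/\log n\to\infty$ if the ordering is unknown, and exactly when $T/n\to\infty$ if no decay is imposed. We do not claim that the procedures are computationally feasible.

## 1. INTRODUCTION

In a panel with many units, $n$, and many periods, $T$, the errors are usually dependent in both dimensions. One response is to model the dependence and use generalized least squares (GLS) or maximum likelihood, as in Zellner (1962). The other is to keep least squares and correct its standard errors, as in Driscoll and Kraay (1998).

Hidalgo and Schafgans (2021), building on Robinson (1998), showed that the second route needs neither a bandwidth nor an ordering of the units when regressors and errors are independent. They gave several reasons for avoiding the first route. There are too many candidate models, the dynamics may differ from unit to unit, the units have no natural ordering, and a wrong model can do worse than least squares.

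Our aim is to find out which of these obstacles force a loss of precision. This is Stein's (1956) question of *adaptation*: can one estimator do as well, under every error law in a class, as a statistician who is told the law?

Positive answers have been obtained one model at a time. Stone (1975) and Bickel (1982) treated independent errors. Hannan (1963), Kreiss (1987) and Drost, Klaassen and Werker (1997) treated time series, and Robinson (2010) treated spatial autoregressions with a known weight matrix. For panels, the closest result we know is that of Bai, Choi and Liao (2021), who attain GLS efficiency by banding and thresholding. They assume sparse covariances, a high-level condition on the estimation error, and rate conditions that in their simplest case require $n=o(T^2)$. We are not aware of a necessary and sufficient condition that covers general dependence.

We provide one for a regressor that is independent of the errors and is a linear process with a well conditioned covariance matrix. The errors have bounded average variance throughout.

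* If the errors contain a Gaussian white noise component, the likelihood is locally asymptotically mixed normal, whatever the rest of the error may be (Theorem 1). This gives the asymptotic minimax risk of every such class under bounded loss (Corollary 1).
* For such a class, adaptation is possible if and only if Fisher information is asymptotically affine on its convex hull (Theorem 2).
* If Fisher information is stable under small noise, adaptation is possible whenever $e^{o(nT)}$ laws suffice to approximate the class. No Gaussian component is needed. If the class is also closed under dilution by white noise, adaptation is equivalent to universal coding with redundancy $o(nT)$ (Theorem 3).
* In a nondegenerate version of the error model of Hidalgo and Schafgans, with a smooth innovation density and $n,T\to\infty$, unknown unit specific dynamics and an unknown density cost nothing. An unknown ordering costs nothing exactly when $T/\log n\to\infty$ (Theorem 4). Thus $n$ may be almost exponential in $T$, and the benchmark is maximum likelihood rather than GLS.

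Our approach starts from the fact that drives the results of Robinson and of Hidalgo and Schafgans: an independent, weakly dependent regressor averages out whatever it multiplies. They use it to dispense with a consistent estimate of the spectrum. We use it to show that the score of the whole error vector need only be correct in mean square per observation.

Several tools are borrowed. The proof of Theorem 1 uses the two-copy argument of Hoeffding (1952), in the way it is used for projections by Diaconis and Freedman (1984). The passage from entropy to Fisher information is de Bruijn's identity (Stam, 1959). Guo, Shamai and Verdú (2005) and Verdú (2010) developed its meaning for signal estimation, and No and Weissman (2014) related minimax filtering regret to channel capacity. Least favourable laws for Fisher information go back to Huber (1964), and the covering bound for redundancy follows Yang and Barron (1999).

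Section 2 gives the conditions, the limit theory and the estimator. Section 3 relates adaptation to coding. Section 4 treats the panel model, and Section 5 concludes. Appendix A proves the theorems, using lemmas from Appendix B.

## 2. THE REGULARITY CONDITIONS AND MAIN RESULTS

Consider
$$y_{pt}=\beta x_{pt}+\eta_p+\alpha_t+u_{pt},\qquad p=1,\dots,n,\quad t=1,\dots,T, \tag{2.1}$$
with scalar $\beta$. Let $N=(n-1)(T-1)$, and let $\Pi$ be an $N\times nT$ matrix with orthonormal rows that annihilates the fixed effects. Applying $\Pi$ gives
$$y=\beta x+u\quad\text{in }\mathbb R^N. \tag{2.2}$$
Sections 2 and 3 use only (2.2), so they also apply to a single time series or cross-section. The law $P$ of $u$ lies in a class $\mathcal P=\mathcal P_N$.

For laws $P,Q$ with densities $p,q$, write
$$S_P=-\nabla\log p,\qquad I(P)=E_P|S_P(u)|^2,\qquad J(P,Q)=E_P|S_P(u)-S_Q(u)|^2 .$$
The letter $z$ denotes an $\mathcal N(0,I_N)$ vector. We let $P_t$ be the law of $u+t^{1/2}z$, with $z$ independent of $u$, and put $\mathcal P_t=\{P_t:P\in\mathcal P\}$. The constants $\kappa\ge1$ and $\sigma>0$ do not depend on $N$.

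**Condition C1.** *The regressor is independent of $u$, and $x=B\chi$. The finitely or countably many entries of $\chi$ are independent, with mean zero, unit variance and fourth moments at most $\kappa$. The eigenvalues of $\Sigma=BB'$ lie in $[1/\kappa,\kappa]$.*

**Condition C2.** *Under every $P\in\mathcal P$, $E|u|^2\le\kappa N$ and $u$ is distributed as $w+\sigma z$, with $w$ independent of $z$.*

**Condition C3.** *Every $P\in\mathcal P$ has a locally Lipschitz density, $E|u|^2\le\kappa N$ and $I(P)\le\kappa N$. Moreover,*
$$\lim_{t\downarrow0}\limsup_{N\to\infty}\frac{\omega(t)}N=0,\qquad\text{where }\ \omega(t)=\sup_{P\in\mathcal P}\{I(P)-I(P_t)\}.$$

Some comments are in order. Condition C1 holds when $x_{pt}$ is the sum of arbitrary unit and time effects and a linear process in such innovations, provided the eigenvalues of its spectral density matrix are bounded above and below. It does not require stationarity. It does exclude strong cross-sectional dependence in the regressor, which Hidalgo and Schafgans allow.

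Conditions C2 and C3 are alternative smoothness requirements. In C2 the vector $w$ is unrestricted apart from its second moment. It may be nonlinear, nonstationary, strongly dependent or deterministic. Any Gaussian vector with covariance at least $\sigma^2I_N$ has this form.

To interpret C3, recall that $S_{P_t}(u+t^{1/2}z)=E[S_P(u)\mid u+t^{1/2}z]$. Hence $I(P_t)$ decreases in $t$, and
$$I(P)-I(P_t)=\min_gE|S_P(u)-g(u+t^{1/2}z)|^2, \tag{2.3}$$
with the minimum at $g=S_{P_t}$. The last part of C3 therefore says that the score can be recovered from a slightly noisy copy of the errors. It holds, for instance, if the scores are uniformly Lipschitz.

All limits are taken as $N\to\infty$. They are uniform in $\beta$, in $P\in\mathcal P$ and in designs satisfying C1. Put $\tau=\operatorname{tr}\Sigma/N$ and
$$Z_P(h)=\frac{p(u-hx/N^{1/2})}{p(u)},\qquad \Delta_P=\frac{x'S_P(u)}{N^{1/2}},\qquad V_P=\frac{S_P(u)'\Sigma S_P(u)}N .$$
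Thus $Z_P(h)$ is the likelihood ratio of $\beta+hN^{-1/2}$ against $\beta$.

**Theorem 1.** *Assume C1 and either C2 or C3.*

*(a) For every fixed $h_0$,*
$$\sup_{|h|\le h_0}\left|\log Z_P(h)-h\Delta_P+\tfrac12h^2V_P\right|=o_p(1).$$

*(b) Both $V_P$ and $1/V_P$ are $O_p(1)$. The conditional law of $V_P^{-1/2}\Delta_P$ given $u$ converges in probability to $\mathcal N(0,1)$.*

*(c) $1/V_P\le u'\Sigma u/(N\tau^2)+o_p(1)$.*

The right side of (c) is, to first order, the conditional variance of normalized least squares.

A *loss* is a bounded, continuous, even function $\rho$ that is strictly increasing on $[0,\infty)$. With $\zeta\sim\mathcal N(0,1)$, let
$$\Lambda(a,V)=E\rho(a+V^{-1/2}\zeta).$$
This function is strictly increasing in $|a|$. Let $\operatorname{co}\mathcal P$ be the set of finite mixtures of members of $\mathcal P$.

**Corollary 1.** *Under C1 and C2, for a given design and any loss,*
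$$\inf_b\sup_{\beta,\,P\in\mathcal P}E\rho\big(N^{1/2}(b-\beta)\big)=\sup_{Q\in\operatorname{co}\mathcal P}E_Q\Lambda(0,V_Q)+o(1),$$
*where the infimum is over all estimators, randomized or not.*

In particular, a statistician who knows $P$ has minimax risk $E_P\Lambda(0,V_P)+o(1)$. By Lemma B.4 this remains a lower bound under C3. We call an estimator $b$ *adaptive* if
$$N^{1/2}(b-\beta)=\Delta_P/V_P+o_p(1). \tag{2.4}$$
This is the usual efficient expansion in a mixed normal model (Jeganathan, 1982). For centred Gaussian errors it says that $b$ is asymptotically equivalent to infeasible GLS.

Our impossibility results concern a weaker property. We say that *the oracle risk is attainable* if, for some loss and some sequence of designs satisfying C1, there is an estimator $b$ with
$$\sup_{\beta,\,P\in\mathcal P}\left\{E\rho\big(N^{1/2}(b-\beta)\big)-E_P\Lambda(0,V_P)\right\}\le o(1). \tag{2.5}$$
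Here $b$ may be randomized and may use the law of the regressor. By Theorem 1(b), (2.4) implies (2.5).

### 2.1. An adaptive estimator

For a finitely supported prior $\pi$ on $\mathcal P$, with mixture $P_\pi=\sum_i\pi_iP^i$, define
$$\Gamma(\pi)=\sum_i\pi_iI(P^i)-I(P_\pi),\qquad \Gamma(\mathcal P)=\sup_\pi\Gamma(\pi).$$
This is the Fisher information destroyed by mixing. Under C2, the estimator is obtained in three steps.

*STEP 1.* Choose a law $Q$ with a smooth positive density such that $J(P,Q)\le\Gamma(\mathcal P)$ for all $P\in\mathcal P$. Lemma B.2 shows that one exists. For a finite class, take the mixture that maximizes $\Gamma(\pi)$.

*STEP 2.* Compute the least squares estimator $\tilde\beta$ and
$$l_j=\log q\big(y-x(\tilde\beta+jN^{-1/2})\big),\qquad j=-1,0,1.$$

*STEP 3.* Set
$$\hat V=2l_0-l_1-l_{-1},\qquad \hat\beta=\tilde\beta+\frac{l_1-l_{-1}}{2N^{1/2}\hat V}.$$
If $\hat V\le0$, set $\hat V=1$ and $\hat\beta=\tilde\beta$ instead.

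The law $Q$ depends only on the class. The procedure uses no bandwidth and no knowledge of the dependence in the regressor.

**Theorem 2.** *Under C1 and C2, the following are equivalent:*

*(i) $\Gamma(\mathcal P)=o(N)$;*

*(ii) $\hat\beta$ is adaptive;*

*(iii) the oracle risk is attainable.*

*When they hold,*
$$\hat V=V_P+o_p(1)\qquad\text{and}\qquad (N\hat V)^{1/2}(\hat\beta-\beta)\overset d\to\mathcal N(0,1). \tag{2.6}$$
*The implication from (iii) to (i) also holds with C3 in place of C2.*

**Remark 1.** Condition (i) involves neither the design nor the loss. So if any estimator attains the oracle risk for one design and one loss, then $\hat\beta$ attains it for all of them.

## 3. ADAPTATION AND UNIVERSAL CODING

The quantity $\Gamma(\mathcal P)$ is hard to compute, so we compare it with two measures of the size of a class. The first is
$$R(\mathcal P)=\sup_\pi\sum_i\pi_i\,\mathrm{KL}(P^i\,\|\,P_\pi),$$
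where KL is the Kullback–Leibler divergence. It equals $\inf_Q\sup_{P\in\mathcal P}\mathrm{KL}(P\|Q)$, the redundancy of the best universal code for the class (Davisson, 1973; Haussler, 1997). We use that equality only for interpretation.

The second is the entropy $H(\mathcal P,\delta)$. It is the logarithm of the smallest number of laws such that every $P\in\mathcal P$ can be coupled to one of them with $E|u-\tilde u|^2\le\delta^2N$.

For necessity we require that diluting the errors with white noise does not take us out of the class.

**Condition C4.** *For every $s>0$ there is $a_s\in(0,1]$ such that the law of $a_s(u+s^{1/2}z)$ is in $\mathcal P$ whenever the law of $u$ is.*

**Theorem 3.** *Assume C1 and C3.*

*(a) Suppose that $R(\mathcal P)=o(N)$, or that $H(\mathcal P,\delta)=o(N)$ for every $\delta>0$. Then there is an adaptive estimator satisfying (2.6). If C2 also holds, the estimator of Section 2.1 has these properties. In general, for some sequence $t=t_N\to0$, one may construct that estimator for $\mathcal P_t$ and apply it to $y+t^{1/2}z$, with $z$ simulated.*

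*(b) If C4 holds and the oracle risk is attainable, then $R(\mathcal P)=o(N)$.*

*Consequently, under C1, C3 and C4, an adaptive estimator exists if and only if $R(\mathcal P)=o(N)$.*

**Remark 2.** Under C1 and C3, any list of $e^{o(nT)}$ fully specified error models can therefore be entertained at no first-order cost. The models need have nothing in common, and the data need not identify the true one.

## 4. UNKNOWN ORDERING AND HETEROGENEOUS DYNAMICS

We now take the errors in (2.1) to be
$$u_{pt}=r_t\sum_{k=0}^\infty d_k(p)\,\xi_{p,t-k},\qquad \xi_{pt}=\sum_{\ell=1}^na_\ell(p)\,\varepsilon_{\ell t}. \tag{4.1}$$
This is the structure used by Hidalgo and Schafgans, with a deterministic scale $r_t$ for each period. All coefficients and the innovation density are unknown and may change with $n$ and $T$.

Fix $\nu>1/2$, $\kappa\ge3\cdot2^\nu$, and a nonnegative sequence $d_k$ with $d_0\ge1$ and $\sum_kkd_k<\infty$.

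**Condition C5.**

*(i) The $\varepsilon_{\ell t}$ are independent and identically distributed, with mean zero, unit variance and fourth moment at most $\kappa$. They have a positive density $f$, and $\psi=-f'/f$ is $\kappa$-Lipschitz.*

*(ii) For all $p,k,t$ and $\lambda$,*
$$|d_k(p)|\le d_k,\qquad \Big|\sum_kd_k(p)e^{ik\lambda}\Big|\ge1/\kappa,\qquad 1/\kappa\le r_t\le\kappa.$$

*(iii) $\sum_\ell a_\ell(p)^2\le\kappa$ for all $p$, and the smallest singular value of $A=(a_\ell(p))$ is at least $1/\kappa$.*

For suitable $\kappa$, part (i) covers normal and logistic innovations, and Student innovations with at least five degrees of freedom. The lower bounds in (ii) and (iii) rule out nearly degenerate errors. There is no fixed upper bound on the norm of $A$, so the errors may be strongly dependent across units.

Let $\mathcal P^{\rm all}$ be the class defined by C5. We obtain three subclasses by requiring
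$$|a_\ell(p)|\le\kappa\,\big(1+|s_p(\ell)-s_p(p)|\big)^{-\nu}, \tag{4.2}$$
where each $s_p$ is a permutation of the units.

* In $\mathcal P^{\rm known}$, every $s_p$ is the identity.
* In $\mathcal P^{\rm order}$, the $s_p$ all equal one unknown permutation.
* In $\mathcal P^{\rm network}$, each unit has its own unknown permutation.

**Theorem 4.** *Assume C1 and let $n,T\to\infty$. An adaptive estimator satisfying (2.6) exists*

*(a) for $\mathcal P^{\rm known}$, with no restriction on the relative size of $n$ and $T$;*

*(b) for $\mathcal P^{\rm order}$, and likewise for $\mathcal P^{\rm network}$, if and only if $T/\log n\to\infty$;*

*(c) for $\mathcal P^{\rm all}$, if and only if $T/n\to\infty$.*

*When the rate condition in (b) or (c) fails, the oracle risk is not attainable, even if the errors are known to be Gaussian and serially independent.*

## 5. CONCLUSIONS

With an exogenous, weakly dependent regressor and errors that have a Gaussian component, unknown dependence is free exactly when mixing the candidate laws destroys a negligible share of Fisher information. For stable classes closed under dilution, this means negligible coding redundancy. In the linear panel model of Section 4, the absence of a known ordering forces a first-order loss only when $T/\log n$ fails to diverge.

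These results describe what is statistically possible. The law $Q$ may be a mixture of a very large number of components, and we offer neither a fast algorithm nor finite sample evidence. The guarantees also require the true law to lie in the chosen class. By contrast, the procedures of Hidalgo and Schafgans and of Bai, Choi and Liao can be computed directly. Finding a computable estimator that reaches the threshold in Theorem 4(b) is left open.

## Appendix A: PROOF OF MAIN RESULTS

Uniformity follows because we argue along arbitrary sequences of laws and designs. The letters $c,C$ denote positive constants. Write $\langle a,b\rangle=a'\Sigma b/N$ and $\|a\|^2=\langle a,a\rangle$, so that $V_P=\|S_P(u)\|^2$.

Under C1, $\operatorname{Var}|x|^2\le C\operatorname{tr}\Sigma^2$, so $|x|^2/N=\tau+o_p(1)$. In particular the event $x=0$ can be ignored. Since $E(x'u)^2\le CN$, we have
$$e:=N^{1/2}(\tilde\beta-\beta)=O_p(1).$$

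### A.1. PROOF OF THEOREM 1

We prove (a), together with
$$\text{law}(\Delta_P\mid u)\text{ is within }o_p(1)\text{ of }\mathcal N(0,V_P),\qquad \langle S_P(u),u\rangle=\tau+o_p(1), \tag{A.1}$$
where distance is measured in the bounded Lipschitz metric.

These statements imply (b) and (c). Indeed $EV_P\le\kappa I(P)/N\le C$, because $I(P)\le N/\sigma^2$ under C2. Also $\|u\|=O_p(1)$, and the Cauchy–Schwarz inequality gives $\tau^2+o_p(1)\le V_P\|u\|^2$.

*The case of C2.* Rescale so that $\sigma=1$, and drop the subscript $P$. With $u=w+z$, the score is $S=E[z\mid u]$. Let $\tilde z$ be a conditionally independent copy of $z$ given $u$. Put
$$v=z-S,\quad \tilde v=\tilde z-S,\quad G=x'v/N^{1/2},\quad \tilde G=x'\tilde v/N^{1/2}.$$
The form of the normal density gives
$$Z(h)=\exp\Big(h\Delta-\frac{h^2|x|^2}{2N}\Big)\,E[e^{hG}\mid u,x]. \tag{A.2}$$

Let $\Psi=E[vv'\mid u]$. By Jensen's inequality, $E|S|^4\le3N^2$. Lemma B.1 then yields
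$$E\langle v,\tilde v\rangle^2\le\frac{C\,E\operatorname{tr}\Psi^2}{N^2}\to0,\qquad E\langle S,v\rangle^2\le\frac{C\,E\big[|S|^2(\operatorname{tr}\Psi^2)^{1/2}\big]}{N^2}\to0 .$$
Since $\|z\|^2=\tau+o_p(1)$, it follows that $\|v\|^2=\tau-V+o_p(1)$. Let $s^2=(\tau-V)_+$. Then $s^2=\tau-V+o_p(1)$, and the Gram matrix of $(S,v,\tilde v)$ is $\operatorname{diag}(V,s^2,s^2)+o_p(1)$.

Let $b_i$ be the columns of $B$. Given $(u,z,\tilde z)$, we have
$$(\Delta,G,\tilde G)=\sum_i\chi_ic_i,\qquad c_i=N^{-1/2}(b_i'S,\ b_i'v,\ b_i'\tilde v),$$
and the covariance matrix of this sum is that Gram matrix. The variables $b_i'z$ are Gaussian, so Jensen's inequality gives
$$E\sum_i|c_i|^4\le CN^{-2}\sum_i|b_i|^4=O(1/N).$$
By Lyapunov's theorem, the conditional law of $(\Delta,G,\tilde G)$ is within $o_p(1)$ of $\mathcal N(0,\operatorname{diag}(V,s^2,s^2))$. This proves the first part of (A.1).

The second part holds because $\langle S,u\rangle=E[\langle z,w+z\rangle\mid u]$, and $\langle z,w+z\rangle$ has mean $\tau$ and variance $O(1/N)$.

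For a bounded Lipschitz function $g$, let $\bar g=E[g(s\zeta)\mid u]$. Given $(u,x)$, the variables $G$ and $\tilde G$ are independent and identically distributed. Hence
$$E\big(E[g(G)\mid u,x]-\bar g\big)^2=E\big[(g(G)-\bar g)(g(\tilde G)-\bar g)\big]\to0 .$$
Apply this to $g(a)=\min(e^{ha},L)$. The truncation error is at most
$$L^{-1}e^{-2h\Delta}E\big[e^{2hx'z/N^{1/2}}\mid u,x\big]=L^{-1}O_p(1),$$
because $E[e^{2hx'z/N^{1/2}}\mid x]=e^{2h^2|x|^2/N}$. Letting $L\to\infty$, we obtain
$$E[e^{hG}\mid u,x]=e^{h^2s^2/2}+o_p(1).$$

The logarithm of the left side is convex in $h$, and $s^2\le\kappa$. So the approximation extends from finite grids to compact intervals. Substitution in (A.2) proves (a).

*The case of C3.* For fixed $t$, the class $\mathcal P_t$ satisfies C2. By a diagonal argument, (a) and (A.1) hold for $\mathcal P_t$, with errors $u+t^{1/2}z$, whenever $t=t_N\to0$ slowly enough. Since $I(P_t)\le\kappa N$, so do (b) and (c).

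By (2.3),
$$E|S_P(u)-S_{P_t}(u+t^{1/2}z)|^2\le\omega(t_N)=o(N).$$
Therefore
$$\Delta_P-\Delta_{P_t}=o_p(1),\qquad V_P-V_{P_t}=o_p(1), \tag{A.3}$$
and (A.1) passes to $P$.

Finally, apply Lemma B.3(a) conditionally on $z$, with $q=p_t(\cdot+t^{1/2}z)$. As $1/Z_{P_t}=O_p(1)$ uniformly on compact intervals, we get $Z_P/Z_{P_t}=1+o_p(1)$ uniformly there. This proves (a). $\square$

### A.2. PROOF OF COROLLARY 1

The class $\operatorname{co}\mathcal P$ satisfies C2. The maximal risk over $\mathcal P$ is at least the average risk under any $Q\in\operatorname{co}\mathcal P$ and any prior on $\beta$. So Lemma B.4(b) gives the lower bound.

For the upper bound, let $\hat u=y-x\tilde\beta$. Consider estimators $\tilde\beta-aN^{-1/2}$, where $a\in[-\infty,\infty]$ is drawn from a Markov kernel given $(x,\hat u)$. Their risk $E_P\rho(e-a)$ does not depend on $\beta$. Infinite values of $a$ incur the largest loss and can afterwards be replaced by zero.

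The laws of $(x,\hat u)$ under different $P$ are mutually absolutely continuous. With a dominated family and a compact metric action space, the kernels form a convex set that is compact in the weak topology of decision theory, and these risks are continuous and affine on it. The minimax theorem (Le Cam, 1986, Chapter 2) therefore gives a kernel with maximal risk
$$\sup_{Q\in\operatorname{co}\mathcal P}E_Q\inf_aE_Q[\rho(e-a)\mid x,\hat u].$$
By Lemma B.4(a), the inner infimum is $\Lambda(0,V_Q)+o_p(1)$. $\square$

### A.3. PROOF OF THEOREM 2

Assume (i). By Theorem 1, $1/Z_P=O_p(1)$ uniformly on compact intervals. Since $J(P,Q)=o(N)$, Lemma B.3(b) shows that, under $P$ and uniformly on compact intervals,
$$\log Z_Q(h)=h\Delta_P-\tfrac12h^2V_P+o_p(1).$$
Now $l_j=\log q(u)+\log Z_Q(e+j)$ and $e=O_p(1)$. Hence
$$\hat V=V_P+o_p(1),\qquad \tfrac12(l_1-l_{-1})=\Delta_P-eV_P+o_p(1).$$
This gives (ii), and Theorem 1(b) gives (2.6). We have already noted that (ii) implies (iii).

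Now assume (iii), with either C2 or C3. Choose $\pi$ with $\Gamma(\pi)\ge\Gamma(\mathcal P)-1$. Draw an index $\theta$ from $\pi$, and draw $u$ from $P^\theta$. Let $\tilde\theta$ be a conditionally independent copy of $\theta$ given $u$. We use $\theta$ as a subscript in place of $P^\theta$. The score of the mixture is $S_{P_\pi}(u)=E[S_\theta(u)\mid u]$, so
$$\Gamma(\pi)=E|S_\theta-S_{P_\pi}|^2=\tfrac12E|S_\theta-S_{\tilde\theta}|^2. \tag{A.4}$$

Draw $\beta$ independently, as in Lemma B.4(b), and let $D_\theta=N^{1/2}(b-\beta)-\Delta_\theta/V_\theta$. That lemma and (2.5) give
$$E[\Lambda(D_\theta,V_\theta)-\Lambda(0,V_\theta)]\to0 .$$
The function $\Lambda$ is continuous and strictly increasing in $|a|$, and both $V_\theta$ and $1/V_\theta$ are $O_p(1)$. Thus $D_\theta=o_p(1)$.

Replacing $\theta$ by $\tilde\theta$ leaves the joint law of $(\theta,\beta,u,x,b)$ unchanged, so $D_{\tilde\theta}=o_p(1)$ as well. Subtracting,
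$$N^{-1/2}x'g=o_p(1),\qquad\text{where }\ g=S_\theta/V_\theta-S_{\tilde\theta}/V_{\tilde\theta}.$$
The vector $g$ is independent of $x$, and $E[(x'g)^4\mid g]\le C(g'\Sigma g)^2$. By the Paley–Zygmund inequality, $(x'g)^2\ge g'\Sigma g/2$ with conditional probability at least $c$. Hence $\|g\|=o_p(1)$.

Because $V_\theta=\|S_\theta\|^2$, expanding the square gives
$$\|S_\theta-S_{\tilde\theta}\|^2=V_\theta V_{\tilde\theta}\,\|g\|^2=o_p(1).$$

It remains to take expectations. Under C2, $|S_\theta|/N^{1/2}$ has a bounded fourth moment. Under C3, by (2.3), it is within $\omega(t)/N$ in mean square of a variable with fourth moment at most $3/t^2$, for every $t>0$. In both cases $|S_\theta|^2/N$ is asymptotically uniformly integrable. As $\Sigma\ge I_N/\kappa$, (A.4) gives $\Gamma(\pi)=o(N)$. $\square$

### A.4. PROOF OF THEOREM 3

Fix $\pi$, and let
$$\Gamma_s=\sum_i\pi_iI(P^i_s)-I\big((P_\pi)_s\big),\qquad R_s=\sum_i\pi_i\mathrm{KL}\big(P^i_s\,\|\,(P_\pi)_s\big).$$
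De Bruijn's identity states that, for a law with finite second moment, the differential entropy of $P_s$ has derivative $I(P_s)/2$ at every $s>0$. Now $R_s$ is the entropy of the mixture minus the average entropy of its components. Therefore
$$R_t-R_{t'}=\frac12\int_t^{t'}\Gamma_s\,ds,\qquad 0<t<t'. \tag{A.5}$$
We shall also use that $R_s\le\sum_i\pi_i\mathrm{KL}(P^i_s\|Q)$ for every $Q$.

*Part (a).* By (A.5), some $s\in[t,2t]$ has $\Gamma_s\le2R(\mathcal P_t)/t$. For $0\le r\le s$, passing from noise level $r$ to $s$ lowers the information of each component by at most $\omega(2t)$. It cannot raise the information of the mixture. Hence $\Gamma_r\le\Gamma_s+\omega(2t)$. Taking $r=0$ and $r=t$,
$$\max\{\Gamma(\mathcal P),\Gamma(\mathcal P_t)\}\le\omega(2t)+2R(\mathcal P_t)/t . \tag{A.6}$$

By data processing, $R(\mathcal P_t)\le R(\mathcal P)$. Next, if $P$ and $\tilde P$ can be coupled with $E|u-\tilde u|^2\le\delta^2N$, joint convexity of KL gives $\mathrm{KL}(P_t\|\tilde P_t)\le\delta^2N/(2t)$. Taking $Q$ to be the uniform mixture of the smoothed approximating laws, we get
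$$R(\mathcal P_t)\le H(\mathcal P,\delta)+\delta^2N/(2t).$$
So either hypothesis implies $R(\mathcal P_t)=o(N)$ for every fixed $t>0$.

By (A.6) and C3, $\Gamma(\mathcal P)=o(N)$. If C2 holds, Theorem 2 now applies.

In general, let $t=t_N\to0$ so slowly that $R(\mathcal P_t)/t=o(N)$ and the conclusions of Theorem 1 hold for $\mathcal P_t$, as in Section A.1. Then $\Gamma(\mathcal P_t)=o(N)$ by (A.6). The first paragraph of Section A.3 uses only these facts and Lemmas B.2 and B.3. It therefore gives (2.4) and (2.6) with $P_t$ in place of $P$. By (A.3), they hold for $P$.

*Part (b).* Multiplying the errors by $a_s$ multiplies Fisher information by $a_s^{-2}$. So C4 gives $\Gamma_s\le a_s^2\Gamma(\mathcal P)\le\Gamma(\mathcal P)$. Comparison with $Q=\mathcal N(0,t'I_N)$ gives $R_{t'}\le\kappa N/(2t')$.

By lower semicontinuity of KL, $R_0\le\liminf_{t\downarrow0}R_t$. Hence (A.5) yields
$$R(\mathcal P)\le\inf_{t'>0}\Big\{\frac{t'\,\Gamma(\mathcal P)}2+\frac{\kappa N}{2t'}\Big\}=\big(\kappa N\,\Gamma(\mathcal P)\big)^{1/2}.$$
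The right side is $o(N)$ by the last statement of Theorem 2. $\square$

### A.5. PROOF OF THEOREM 4

*Verification of C3.* We show that C5 implies C3 with a larger constant. The second moment bound is immediate.

Write $u=M\varepsilon$, where $\varepsilon$ collects the innovations up to date $T$. The matrix $M$ has $N$ rows and includes the factor $\Pi$. Let $\Xi$ be the coordinate projection on the $nT$ innovations dated $1,\dots,T$.

Before scaling by $r_t$, the spectral density matrix of (4.1) is bounded below, by C5(ii) and (iii). Hence $MM'\ge cI_N$. In Frobenius norm,
$$\|M(I-\Xi)\|_F^2\le Cn\sum_{t\ge1}\sum_{k\ge t}d_k^2\le Cn .$$
Put $K=(MM')^{-1}M$. Its operator norm is bounded, $MK'=I_N$, and $K'M$ is an orthogonal projection of rank $N$. The last display implies
$$\|K(I-\Xi)\|_F^2\le Cn,\qquad \operatorname{tr}\{(I-\Xi)K'M\}\le Cn. \tag{A.7}$$

Integrating the inequality $f(a+h)\ge f(a)\exp(-h\psi(a)-\kappa h^2/2)$ over $h$ shows that $f\exp(\psi^2/2\kappa)$ is bounded. So $f$ and $f'$ are bounded. Some $N$ columns of $M$ form an invertible matrix, so the density of $u$ is a convolution with a Lipschitz density. It is therefore Lipschitz.

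Let $\psi$ act coordinatewise. We have $E\psi(\varepsilon_{\ell t})=0$ and $E\psi(\varepsilon_{\ell t})^2\le\kappa$. For a smooth, compactly supported vector field $g$, integration by parts in each innovation gives
$$E[g(u)'K\psi(\varepsilon)]=E\operatorname{tr}\{\nabla g(u)MK'\}=E\operatorname{div}g(u).$$
Thus $S_P(u)=E[K\psi(\varepsilon)\mid u]$, and $I(P)\le CN$.

In (2.3), take $g(a)=K\Xi\psi(K'a)$. Jensen's inequality, (A.7) and the Lipschitz property of $\psi$ give
$$I(P)-I(P_t)\le Cn+C\,E|\Xi(I-K'M)\varepsilon|^2+CtN .$$
The middle expectation equals $nT-N+\operatorname{tr}\{(I-\Xi)K'M\}$, which is at most $C(n+T)$. Hence $\omega(t)\le C(n+T+tN)$, and C3 holds.

*Sufficiency.* Suppose that each $r_t$, each sequence $(d_k(p))_k$ and each row $(a_\ell(p))_\ell$ is approximated to within $\delta$ in Euclidean norm. Suppose also that the innovations are coupled, in independent pairs, to those of another admissible law with mean squared difference at most $\delta^2$. Then each $u_{pt}$ changes by at most $C\delta^2$ in mean square.

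We count the approximations needed, with constants depending on $\delta$.

* The innovation laws need $O(1)$ approximants, because their fourth moments are bounded.
* The scales need $e^{O(T)}$.
* The filters lie in a compact subset of $\ell^2$, so together they need $e^{O(n)}$.
* Under (4.2), since $2\nu>1$, a bounded number of entries suffices for each row of $A$. A row therefore needs $O(1)$ approximants if the positions of these entries are known, and $n^{O(1)}$ if they are not.
* Without (4.2), a row lies in a ball of fixed radius in $\mathbb R^n$ and needs $e^{O(n)}$.

The entropy is thus $O(n+T)$ in case (a), $O(n\log n+T)$ in case (b), and $O(n^2+T)$ in case (c). Under the stated conditions it is $o(N)$, and Theorem 3(a) applies.

*Necessity.* Let $m=\lfloor n/2\rfloor$. Take Gaussian, serially independent errors with $r_t=1$ and $A=\Omega^{1/2}$, where
$$\Omega=I_n+\gamma\begin{pmatrix}0&F\\F'&0\end{pmatrix},\qquad 0\le\gamma\le\tfrac12,\quad F\in\mathcal F. \tag{A.8}$$
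Here $\mathcal F$ is a finite set of $m\times m$ matrices with operator norm at most one. If $n$ is odd, the block matrix is padded with a zero row and column.

This subclass satisfies C5. It also satisfies C4 with $a_s=(1+s)^{-1/2}$, since dilution replaces $\gamma$ by $\gamma/(1+s)$.

For (b), let $\mathcal F$ consist of permutation matrices. Each unit is then correlated with at most one partner. Placing partners next to each other shows that the subclass lies in $\mathcal P^{\rm order}$. At most $2^m\lceil m/2\rceil!$ permutations agree with a given one in more than $m/2$ places. Greedy selection therefore gives a set $\mathcal F$ with $\log|\mathcal F|\ge cn\log n$ and pairwise squared Frobenius distances at least $m$.

For (c), recall that at least half of the $m\times m$ sign matrices have operator norm at most $C_0m^{1/2}$, for an absolute constant $C_0$. By Hoeffding's inequality, a fraction at most $e^{-m^2/8}$ of all sign matrices differ from a given one in fewer than $m^2/4$ entries. Select greedily and divide by $C_0m^{1/2}$. This gives $\log|\mathcal F|\ge cn^2$, with pairwise squared distances at least $cm$.

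Suppose that the rate condition fails. Then, in either case, $\log|\mathcal F|\ge cN$ along a subsequence. By Lemma B.5, the redundancy of the subclass is not $o(N)$. Theorem 3(b) shows that the oracle risk is not attainable on the subclass, and hence not on any larger class. $\square$

## Appendix B: LEMMAS

**Lemma B.1.** *Let $u=w+z$, with $w$ independent of $z$, and let $\Psi=\operatorname{Cov}(z\mid u)$. Whatever the law of $w$,*
$$E\operatorname{tr}\Psi^2\le5N^{3/2}.$$

*Proof.* Suppose first that $w$ is bounded. Put $v=z-E[z\mid u]=E[w\mid u]-w$. For fixed $w$, the Jacobian of $v$ with respect to $z$ is $\operatorname{Cov}(w\mid u)=\Psi$.

Gaussian integration by parts gives $E[z'\nabla g(z)]=E[(|z|^2-N)g(z)]$. Apply this to $g=|v|^2/2$, conditionally on $w$. Since $E[vz'\mid u]=\Psi$,
$$E\operatorname{tr}\Psi^2=E[z'\Psi v]=\tfrac12E\big[(|z|^2-N)|v|^2\big]\le\tfrac12(2N)^{1/2}(E|v|^4)^{1/2}.$$
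The bound follows from $E|v|^4\le16E|z|^4\le48N^2$.

For general $w$, condition on $|w|\le k$ and let $k\to\infty$. The densities of $u$ and the conditional covariances converge pointwise, so Fatou's lemma applies. $\square$

The next proof adapts the standard argument for the redundancy–capacity theorem to Fisher information.

**Lemma B.2.** *Under C2, there is a law $Q=W*\mathcal N(0,\sigma^2I_N)$ with $J(P,Q)\le\Gamma(\mathcal P)$ for all $P\in\mathcal P$.*

*Proof.* The score of a mixture is the conditional mean of the scores of its components. Hence, for every $Q$,
$$\sum_i\pi_iJ(P^i,Q)=\Gamma(\pi)+J(P_\pi,Q). \tag{B.1}$$

Consider first a finite subclass. By Fatou's lemma, $\Gamma(\pi)$ is upper semicontinuous on the simplex, so it has a maximizer $\pi^*$. For $P$ in the subclass and $0<\epsilon<1$, let $\pi_\epsilon=(1-\epsilon)\pi^*+\epsilon\delta_P$. Two applications of (B.1) give
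$$\Gamma(\pi^*)\ge\Gamma(\pi_\epsilon)\ge(1-\epsilon)\Gamma(\pi^*)+\epsilon J(P,P_{\pi_\epsilon}).$$
So $J(P,P_{\pi_\epsilon})\le\Gamma(\mathcal P)$. Letting $\epsilon\to0$, Fatou's lemma gives $J(P,P_{\pi^*})\le\Gamma(\mathcal P)$.

For the full class, note that the laws $W$ with second moment at most $\kappa N$ form a weakly compact set. Weak convergence of $W$ implies pointwise convergence of the score of $Q=W*\mathcal N(0,\sigma^2I_N)$. By Fatou's lemma, the subsets $\{W:J(P,Q)\le\Gamma(\mathcal P)\}$ are closed. We have shown that they have the finite intersection property, so they have a common point. $\square$

**Lemma B.3.** *Assume C1. Let $p$ be a locally Lipschitz density and $q$ a smooth positive density. Under $P$ there is a variable $Y\ge0$ with $EY\le2h_0\{\kappa J(P,Q)/N\}^{1/2}$ such that, with suprema over $|h|\le h_0$:*

*(a) $\sup|Z_P/Z_Q-1|\le Y\sup(1/Z_Q)$;*

*(b) if $p>0$, then $\sup|\log Z_P-\log Z_Q|\le Y\sup(1/Z_P)$.*

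*Proof.* Put
$$g(h)=N^{-1/2}x'(S_P-S_Q)(u-hx/N^{1/2}),\qquad Y=\int_{-h_0}^{h_0}Z_P(h)|g(h)|\,dh .$$
Given $x$, a change of variable in $u$ shows that $E[Z_P(h)|g(h)|]\le E|g(0)|$. By independence of $x$ and $u$, $Eg(0)^2\le\kappa J(P,Q)/N$. This bounds $EY$.

The derivative of $Z_P/Z_Q$ is $gZ_P/Z_Q$ almost everywhere. When $p>0$, the derivative of $\log(Z_P/Z_Q)$ is $g$. Integrating from zero gives (a) and (b). $\square$

The following lemma relies on Theorem 1 and is not used in its proof.

**Lemma B.4.** *Assume C1 and either C2 or C3.*

*(a) The law with density proportional to $Z_P$ is within $o_p(1)$ of $\mathcal N(\Delta_P/V_P,1/V_P)$ in total variation. Its image under $h\mapsto e-h$ is the conditional law of $e$ given $x$ and the least squares residual $\hat u$.*

*(b) Let $\theta$ be drawn from a finitely supported prior on $\mathcal P$, which may change with $N$. Let $\beta$ be independent and uniform on $[-L_N,L_N]$, with $L_N$ large enough. Then every estimator $b$ has average risk*
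$$E\Lambda\big(N^{1/2}(b-\beta)-\Delta_\theta/V_\theta,\ V_\theta\big)+o(1).$$

*Proof.* (a) We have the orthogonal decomposition $u=\hat u+ex/N^{1/2}$. So, given $(x,\hat u)$, the density of $e$ is proportional to $a\mapsto p(\hat u+ax/N^{1/2})$. Setting $a=e-h$ proves the second statement.

Consequently the normalized mass that $Z_P$ gives to $\{h:|e-h|>h_0\}$ has expectation $\Pr(|e|>h_0)$. Since $e=O_p(1)$, the tails are negligible. Theorem 1 handles the remaining compact interval.

(b) Under a flat prior on the slope, the posterior of the local parameter $h$ given $(\theta,x,y)$ has density proportional to $Z_\theta$. Under the uniform prior it is the same law, restricted to $|\beta+hN^{-1/2}|\le L_N$. For fixed $N$, the expected mass removed tends to zero as $L_N\to\infty$. Choose $L_N$ so that it is at most $1/N$. Now write the average risk as the expected posterior loss, and use (a) and the boundedness of $\rho$. $\square$

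**Lemma B.5.** *Suppose that distinct members of $\mathcal F$ have squared Frobenius distance at least $c_0n$. Then, for large $n$, the class (A.8) has redundancy at least $\min\{\log|\mathcal F|,cN\}-C$.*

*Proof.* Take $\gamma=1/2$. In suitable orthonormal coordinates, $u$ consists of $T-1$ independent centred normal vectors. Their common covariance is the compression of $\Omega$ to the orthogonal complement of the constant vector, so its eigenvalues lie in $[1/2,3/2]$. Compression lowers the squared Frobenius distance between two such covariances by at most a constant.

The affinity $\int(p\tilde p)^{1/2}$ of two centred normal laws with relative eigenvalues $\mu_i\in[1/3,3]$ is
$$\prod_i\Big(\frac{2\mu_i^{1/2}}{1+\mu_i}\Big)^{1/2}\le\exp\Big(-c\sum_i(\mu_i-1)^2\Big).$$
So the laws of $u$ for distinct $F$ have affinity at most $e^{-cN}$.

Put the uniform prior on $k=\min\{|\mathcal F|,\lfloor e^{cN}\rfloor\}$ of these laws, and let $\bar p$ be the mixture density. Since $\bar p^{1/2}\le k^{-1/2}\sum_jp_j^{1/2}$, Jensen's inequality gives, for each $i$,
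$$\mathrm{KL}(p_i\|\bar p)\ge-2\log\int(p_i\bar p)^{1/2}\ge\log k-2\log(1+ke^{-cN})\ge\log k-\log4 .$$
Averaging over $i$ proves the lemma. $\square$
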